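\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\CACE}{\mathit{CACE}}

\begin{document}

\title{\bf Identifiability of Complier Causal Effects with Nonignorable Missing Outcomes in a Nonparametric Log-Concave Transformation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a randomized trial with noncompliance, the probability that an outcome is recorded may depend on the outcome itself. For continuous outcomes and an unspecified response probability, Chen, Ding, Geng and Zhou identified the complier average causal effect within certain known exponential families. We obtain identifiability without a parametric family and without a known outcome scale. Besides the usual instrumental variable assumptions, we assume that, after an unknown increasing transformation, the outcome densities of never-takers, always-takers, untreated compliers and treated compliers are shifts of one unknown density. The logarithm of this density has a negative second derivative that varies by a bounded factor over unit intervals. The response probability is an arbitrary positive function of the outcome. If the four shifts are distinct, the data identify the map from the untreated to the treated complier quantiles. If the shifts also do not lie on a lattice, the data identify all four outcome distributions, the response probability and the complier average causal effect. Counterexamples show that four cannot be lowered to three and that the lattice condition cannot be dropped. In a subclass defined by tail conditions, which contains the transformed normal, proportional hazards and proportional odds models, three distinct shifts suffice and no lattice condition is needed. Under these identifying conditions, a two-step maximum likelihood estimator is consistent over suitable compact parameter sets.

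\bigskip
\noindent{\bfseries Key Words:} Instrumental variable; Maximum principle; Missing not at random; Noncompliance; Principal stratification; Shadow variable; Transformation model.
\end{abstract}

\section{Introduction}

Two departures from protocol are common in randomized trials. Some subjects take a treatment other than the one assigned, and some leave before their outcomes are measured. Under the first departure alone, the complier average causal effect ($\CACE$) is identifiable with no model for the outcome \citep{Angrist1996}. This remains true with missing outcomes if missingness is latently ignorable \citep{Frangakis1999}. Often, however, patients leave because of how they are doing, so that the missing value drives its own missingness.

This outcome-dependent nonignorable (ODN) mechanism was studied for discrete outcomes by \citet{Chen2009} and \citet{Imai2009}; see \citet{Zuo2024} for a systematic study of missingness mechanisms in the instrumental variable model. \citet{Chen2014} treated continuous outcomes. They observed that the response probability cancels from the likelihood ratios between compliance groups. They used these ratios to identify $\CACE$ when the outcome follows a known exponential family that satisfies an injectivity condition. They also pointed out that some restriction on the model is unavoidable, and that their condition fails for polynomial exponential families of degree above three. This suggests that the four groups of a trial can support only a very small outcome model.

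Later work on missing data points the same way. The group label acts as a shadow variable, that is, a variable related to the outcome but independent of response given the outcome. Nonparametric identification with a shadow variable usually rests on completeness \citep{DH2010,Miao2024,Zuo2026}, which cannot hold when the shadow variable has finitely many values and the outcome is continuous. \citet{Li2023} identify a mean without completeness, provided the outcome is a conditional expectation of a function of the shadow variable. This is impossible for an unbounded outcome and a finite-valued shadow variable. Other methods specify a parametric model for the outcome \citep{Tang2003,Zhao2015,Zhao2022} or for the response probability \citep{Wang2014,Beppu2023}. In the related literature on selection bias, \citet{Zhang2016} treat additive noise on a known scale with a continuous cause, and \citet{Qiu2026} verify a general criterion for several parametric families. The model closest to ours is that of \citet{ChenLin2014}, who leave the transformation, the error law and the selection function unspecified. They use a continuous regressor, and they estimate the direction of the regression coefficients rather than an effect on the scale of the outcome.

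We show that four groups can identify three unknown functions at once. Our model is $h(Y)=\mu_s+\varepsilon$ in group $s$. The increasing transformation $h$, the density $f$ of $\varepsilon$ and the positive response probability $\rho$ are all unknown. We require $f$ to be log-concave, with a regularity condition on its curvature. If the four locations $\mu_s$ are distinct, the map between the untreated and treated complier quantiles is identifiable, for every such $h$, $f$ and $\rho$. Unless the locations lie on a lattice, so are the outcome distributions and $\CACE$. Three groups are not enough in general. They are enough under tail conditions that the classical transformation models satisfy, and this covers trials with one-sided noncompliance.

With finitely many groups there is no covariate with respect to which one can differentiate. Identifiability becomes a uniqueness problem for a nonlinear functional equation with unknown step lengths. We solve it by noticing that the equation has the form of a monotone difference scheme for a conservation law, and that a fourth group supplies a minimum principle on a half-line.

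Section~\ref{sec:notation} gives the notation and assumptions. Section~\ref{sec:main} states the results on identifiability, their sharpness, and a consistent estimator. Section~\ref{sec:discussion} discusses limitations. The proofs are in the Appendices.

\section{Notation and Assumptions}\label{sec:notation}

Let $Z\in\{0,1\}$ be the assigned treatment, $D\in\{0,1\}$ the treatment received, and $Y$ a real outcome. Let $R=1$ if $Y$ is recorded and $R=0$ otherwise. We observe $(Z,D,R)$ for everyone, and $Y$ when $R=1$. The first four assumptions are those of \citet{Chen2014}, with positivity made explicit.

\begin{assumption}[Stable values and randomization]\label{as:rand}
Each subject has potential values $\{D(z),Y(z),R(z)\}$ for $z=0,1$, and $(D,Y,R)=\{D(Z),Y(Z),R(Z)\}$. The assignment is independent of the potential values, and $\xi=P(Z=1)\in(0,1)$.
\end{assumption}

Write $U=a$, $c$ or $n$ when $\{D(0),D(1)\}$ equals $(1,1)$, $(0,1)$ or $(0,0)$. These are the always-takers, compliers and never-takers. Let $\omega_u=P(U=u)$.

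\begin{assumption}[Monotonicity and relevance]
$D(1)\ge D(0)$, and $\omega_c>0$.
\end{assumption}

\begin{assumption}[Compound exclusion restrictions]
Given $U=a$, and given $U=n$, the law of $\{Y(z),R(z)\}$ does not depend on $z$.
\end{assumption}

\begin{assumption}[ODN missingness]\label{as:odn}
$P(R=1\mid Y=y,Z,U)=\rho(y)$ for a measurable function $\rho$ with values in $(0,1]$.
\end{assumption}

There are therefore up to four \emph{groups} $s$: the untreated compliers $0c$, the treated compliers $1c$, the never-takers $n$ if $\omega_n>0$, and the always-takers $a$ if $\omega_a>0$. Let $P_s$ be the law of $Y$ in group $s$, with distribution function $F_s$. Whenever we refer to
\[
\CACE=E\{Y(1)-Y(0)\mid U=c\}=\int y\,dP_{1c}(y)-\int y\,dP_{0c}(y),
\]
we assume that the two means exist.

For a positive density $f$ on $\RR$, write $\ell=\log f$ and $\kappa=-\ell''$. Let $\cF$ be the class of positive densities for which $\ell$ is twice continuously differentiable and
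\begin{equation}\label{eq:class}
\kappa>0,\qquad \sup_{|x-x'|\le1}\frac{\kappa(x)}{\kappa(x')}<\infty .
\end{equation}
The second condition holds, for example, if $\log\kappa$ is Lipschitz. No symmetry is imposed, and the bound in \eqref{eq:class} need not be known.

\begin{assumption}[Transformation model]\label{as:model}
There are an open interval $\cY$, an increasing homeomorphism $h:\cY\to\RR$, a density $f\in\cF$ and real numbers $\mu_s$ such that, in each group $s$, $Y\in\cY$ and $h(Y)-\mu_s$ has density $f$.
\end{assumption}

All of $\theta=(h,f,\mu)$ is unknown. If Assumption~\ref{as:model} holds for $Y$, it holds for every continuous strictly increasing function of $Y$. This is useful for outcomes such as symptom scores, whose scale is a convention. The distribution of $Y$ itself may be skewed, multimodal or heavy-tailed. The treatment carries each untreated complier quantile to the corresponding treated quantile through the map
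\[
T(y)=F_{1c}^{-1}\{F_{0c}(y)\}=h^{-1}\{h(y)+\mu_{1c}-\mu_{0c}\}.
\]
Thus $T(y)-y$ is the shift function of \citet{Doksum1974}. It has one sign, but its size is an unknown function of $y$.

Some results use the tail condition
\begin{equation}\label{eq:tail}
\kappa\text{ is bounded, or }\ell'\text{ is bounded on some half-line.}
\end{equation}
Let $\cF_0$ consist of those $f\in\cF$ that satisfy \eqref{eq:tail}, have continuously differentiable $\kappa$, and have finite limits of $\kappa'/\kappa$ at $+\infty$ and at $-\infty$. This class is still infinite-dimensional. It contains the normal density, for which $\kappa=1$; the logistic density, for which $\kappa=2e^x/(1+e^x)^2$; and the extreme value and log-gamma densities, for which $\kappa=e^x$. Hence it covers transformed normal, proportional odds and proportional hazards models, without our having to know which of them, if any, is correct. The homoskedastic normal, lognormal and exponential models of \citet{Chen2014} are special cases.

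\section{Nonparametric Identifiability and Estimation}\label{sec:main}

\subsection{Identifiability}

The data identify $\xi$, $\omega_a=P(D=1\mid Z=0)$, $\omega_n=P(D=0\mid Z=1)$ and $\omega_c=1-\omega_a-\omega_n$. Define the measures $dG_s=\rho\,dP_s$ and $Q_{zd}(\cdot)=P(D=d,R=1,Y\in\cdot\mid Z=z)$. Assumptions~\ref{as:rand}--\ref{as:odn} give
\begin{equation}\label{eq:obs}
\omega_nG_n=Q_{10},\quad \omega_aG_a=Q_{01},\quad \omega_cG_{1c}=Q_{11}-Q_{01},\quad \omega_cG_{0c}=Q_{00}-Q_{10}.
\end{equation}
So the observed law determines, and is determined by, $\xi$, the $\omega_u$ and the $G_s$. As in \citet{Chen2014}, the response probability cancels from the likelihood ratios:
\begin{equation}\label{eq:ratio}
\frac{dG_s}{dG_t}(y)=\frac{f\{h(y)-\mu_s\}}{f\{h(y)-\mu_t\}}.
\end{equation}

We call a quantity \emph{identifiable in} $\cF$ at the true parameter if it has the same value under every specification that satisfies Assumptions~\ref{as:rand}--\ref{as:model} and gives the same observed law. For identifiability in $\cF_0$, the competing error densities range over $\cF_0$. The function $\rho$ is understood up to $P_s$-null sets. The locations \emph{lie on a lattice} if all differences $\mu_s-\mu_t$ belong to $\delta\ZZ$ for some $\delta>0$. With three or more groups, such location vectors form a set of Lebesgue measure zero.

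\begin{theorem}\label{thm:four}
Suppose that Assumptions~\ref{as:rand}--\ref{as:model} hold and that there are four groups with distinct locations.
\begin{enumerate}
\item[(a)] The map $T$ is identifiable in $\cF$. So is the vector $\mu$, up to a common increasing affine transformation of its entries.
\item[(b)] If the locations do not lie on a lattice, then every $P_s$, the response probability $\rho$ and $\CACE$ are identifiable in $\cF$.
\end{enumerate}
\end{theorem}

In case (b), $h$ and $f$ are also determined, up to the unavoidable choice of origin and unit. On a lattice $\delta\ZZ$, the proof shows that the only further ambiguity is periodic. After a normalization with $\mu_{0c}=0$, any competitor $(\tilde h,\tilde f)$ has $\tilde h=\chi\circ h$, where $\chi(x)-x$ and $\log\tilde f\{\chi(x)\}-\log f(x)$ have period $\delta$.

When controls have no access to the treatment, there are no always-takers and at most three groups. The next result applies to this design.

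\begin{theorem}\label{thm:three}
Suppose that Assumptions~\ref{as:rand}--\ref{as:model} hold and that the locations take at least three distinct values.
\begin{enumerate}
\item[(a)] If the true $f$ satisfies \eqref{eq:tail}, then statements (a) and (b) of Theorem~\ref{thm:four} hold.
\item[(b)] If $f\in\cF_0$, then every $P_s$, $\rho$ and $\CACE$ are identifiable in $\cF_0$, whether or not the locations lie on a lattice.
\end{enumerate}
\end{theorem}

The numbers of groups in these theorems are the smallest possible, and the lattice exception is real.

\begin{theorem}\label{thm:sharp}
In each of the following cases there are two specifications that satisfy Assumptions~\ref{as:rand}--\ref{as:model}, give the same observed law, and have different values of $\CACE$.
\begin{enumerate}
\item[(a)] There are two groups with distinct locations, and both error densities are in $\cF_0$.
\item[(b)] There are three groups with distinct locations. Here the maps $T$ also differ, and the locations of one specification do not lie on a lattice.
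\item[(c)] There are four groups with distinct locations on a lattice.
\end{enumerate}
\end{theorem}

The number of distinct locations can be read from the observed law, because $\mu_s=\mu_t$ if and only if $G_s=G_t$. Assumption~\ref{as:model} also has an observable implication: every ratio in \eqref{eq:ratio} is monotone.

The proofs of Theorems~\ref{thm:four} and~\ref{thm:three} use only the ratios \eqref{eq:ratio} to recover the $P_s$. They therefore apply to any always observed, finite-valued shadow variable whose levels satisfy Assumptions~\ref{as:odn} and~\ref{as:model} in place of the compliance groups. Examples are the arms of a multi-arm trial, or the cells formed by a binary treatment and a binary covariate.

We briefly describe the argument. For three locations $\mu_0<\mu_1<\mu_2$ with gaps $p=\mu_1-\mu_0$ and $q=\mu_2-\mu_1$, write the log likelihood ratios on the scale $x=h(y)$ as
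\begin{equation}\label{eq:AB}
A(x)=\ell(x-\mu_0)-\ell(x-\mu_1),\qquad B(x)=\ell(x-\mu_1)-\ell(x-\mu_2).
\end{equation}
Since $x-q-\mu_0=x+p-\mu_2$, they satisfy
\begin{equation}\label{eq:conserve}
A(x-q)+B(x+p)=A(x)+B(x).
\end{equation}
Neither $f$ nor $\rho$ appears explicitly. As $A\circ h$ and $B\circ h$ are known, \eqref{eq:conserve} is an equation for $h$, $p$ and $q$. Both $A$ and $B$ decrease, so the discrepancies between two solutions over adjacent steps must have the same sign. With a fourth group, a minimum principle forces these discrepancies to vanish at arbitrarily large points. An entropy inequality spreads these zeros and shows that the gaps of the two solutions are proportional. A second use of the inequality shows that the two scales agree up to a periodic term.

\subsection{Two-step maximum likelihood estimation}

The two-step conditional likelihood of \citet{Chen2014} extends to our model and again avoids estimating $\rho$. Consider $N$ independent and identically distributed subjects. In the first step, estimate $\xi$ and the $\omega_u$ by sample proportions. For the second step, put $f_s=f\{h(y)-\mu_s\}$ and
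\begin{equation}\label{eq:g}
\begin{aligned}
g_{11}(y)&=\xi(\omega_cf_{1c}+\omega_af_a), & g_{10}(y)&=\xi\omega_nf_n,\\
g_{00}(y)&=(1-\xi)(\omega_cf_{0c}+\omega_nf_n), & g_{01}(y)&=(1-\xi)\omega_af_a,
\end{aligned}
\end{equation}
where the terms of an absent group are zero. Then $P(Z=z,D=d\mid Y=y,R=1)$ is proportional to $g_{zd}(y)$. Insert the first-step estimates, and let $\hat\theta$ be a measurable maximizer over a set $\Theta$ of
\begin{equation}\label{eq:lik}
\frac1N\sum_{i:R_i=1}\log\frac{g_{Z_iD_i}(Y_i)}{\sum_{z,d}g_{zd}(Y_i)}.
\end{equation}
On the event $\hat\omega_c\le0$, whose probability tends to zero, define $\hat\theta$ arbitrarily. The estimator is $\CACE(\hat\theta)$, where
\[
\CACE(\theta)=\int\{h^{-1}(\mu_{1c}+x)-h^{-1}(\mu_{0c}+x)\}f(x)\,dx .
\]

\begin{theorem}\label{thm:consistent}
Let $\Theta$ be a compact metric space of parameters as in Assumption~\ref{as:model}, with a common interval $\cY$, that contains the true value. Suppose that $\CACE(\theta)$ and, for every $y$ and $s$, $f\{h(y)-\mu_s\}$ are continuous on $\Theta$. Suppose also that either
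\begin{enumerate}
\item[(i)] the conditions of Theorem~\ref{thm:four} or Theorem~\ref{thm:three}(a) hold, and the true locations do not lie on a lattice; or
\item[(ii)] the conditions of Theorem~\ref{thm:three}(b) hold, and all error densities in $\Theta$ belong to $\cF_0$.
\end{enumerate}
Then $\CACE(\hat\theta)$ converges in probability to the true $\CACE$.
\end{theorem}

For an infinite-dimensional example of $\Theta$ in case (i), take $\cY=\RR$ and fix $L>1$. Require that $|\mu_s|$, $|h(0)|$ and $|\log\kappa(0)|$ be at most $L$, that the difference quotients of $h$ lie in $[1/L,L]$, that $\ell'(0)=0$, and that $\log\kappa$ be $L$-Lipschitz. By the Arzel\`a--Ascoli theorem, this set is compact under convergence of $\mu$ and locally uniform convergence of $h$ and $\log\kappa$. Its members satisfy a common bound $\ell(x)-\ell(0)\le C-|x|/C$. The continuity conditions then follow by dominated convergence.

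\section{Discussion}\label{sec:discussion}

Noncompliance is usually regarded as a loss of information. Under ODN missingness it also supplies information, because never-takers and always-takers are further populations observed through the same response probability. In the log-concave transformation model, the two groups of a trial with perfect compliance need not identify the average effect. The four groups of a trial with two-sided noncompliance do identify it when their locations are distinct and not on a lattice, although neither the outcome distribution nor the response probability is parametric.

The model remains a substantive restriction. It requires one scale on which all groups differ by shifts, and it excludes, for instance, normal outcomes with unequal variances. It therefore does not contain every exponential family considered by \citet{Chen2014}. We do not know whether the second condition in \eqref{eq:class} can be removed from Theorem~\ref{thm:four}.

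Our results concern identifiability and consistency. We have not derived convergence rates or confidence intervals, and we report no numerical study. The proofs use the likelihood ratios over the whole range of the outcome, including its tails, so estimation may be slow. Finding the attainable rates, and allowing the response probability to depend on compliance status as well as on the outcome, are natural next questions.

\section*{Appendices}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Appendix A: Comparing two specifications}

In Appendices A--D, $\theta=(h,f,\mu)$ and $\tilde\theta=(\tilde h,\tilde f,\tilde\mu)$ come from two specifications with the same observed law. A tilde marks any quantity computed from $\tilde\theta$. Because $\rho>0$, the support of $G_s$ is the closure of $\cY$, so $\tilde\cY=\cY$. The right side of \eqref{eq:ratio} is continuous in $y$, so it is the same under $\theta$ and $\tilde\theta$ at every $y\in\cY$. Put $\chi=\tilde h\circ h^{-1}$, an increasing homeomorphism of $\RR$. Equality of the ratios says that the continuous function
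\begin{equation}\label{eq:psi}
\psi(x)=\tilde\ell\{\chi(x)-\tilde\mu_s\}-\ell(x-\mu_s)\quad\text{does not depend on }s.
\end{equation}
This is the only relation between $\theta$ and $\tilde\theta$ that we use.

By strict concavity, $\ell(x-\mu_s)-\ell(x-\mu_t)$ is strictly decreasing, zero or strictly increasing according as $\mu_s<\mu_t$, $\mu_s=\mu_t$ or $\mu_s>\mu_t$. Hence $\mu$ and $\tilde\mu$ have the same ordering and the same ties. Label the distinct values $\mu_0<\mu_1<\cdots$ and $\tilde\mu_0<\tilde\mu_1<\cdots$. Define
\[
X_i(x)=\chi(x)-\tilde\mu_i,\qquad
\Delta_{ij}(x)=\chi(x+\mu_j-\mu_i)-\chi(x)-(\tilde\mu_j-\tilde\mu_i).
\]
Using \eqref{eq:psi} with index $j$ at $x+\mu_j-\mu_i$ and with index $i$ at $x$, we get
\begin{equation}\label{eq:step}
\psi(x+\mu_j-\mu_i)-\psi(x)=\tilde\ell\{X_i(x)+\Delta_{ij}(x)\}-\tilde\ell\{X_i(x)\}.
\end{equation}

We state results about three locations for the triple $(0,1,2)$; they hold equally for $(1,2,3)$. With $A$, $B$, $p$ and $q$ as in \eqref{eq:AB}, equation \eqref{eq:psi} gives $A=\tilde A\circ\chi$ and $B=\tilde B\circ\chi$. Write $\asymp$ for equality up to a factor bounded away from $0$ and $\infty$. We have $-A'(z)=\int_{z-\mu_1}^{z-\mu_0}\kappa$, and similarly for $B$. So \eqref{eq:class} implies that, for every fixed $L$,
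\begin{equation}\label{eq:compare}
-A'(z)\asymp-B'(z)\asymp\kappa(x),\qquad -\tilde A'(z)\asymp-\tilde B'(z)\asymp\tilde\kappa(x)
\end{equation}
uniformly over $|z-x|\le L$. In particular, $\chi=\tilde A^{-1}\circ A$ is twice continuously differentiable, and
\begin{equation}\label{eq:chiprime}
\chi'(x)=A'(x)/\tilde A'\{\chi(x)\}>0 .
\end{equation}

The discrepancies over the steps to the right and to the left of $x$ are
\[
u(x)=\chi(x+p)-\chi(x)-\tilde p,\qquad v(x)=\chi(x)-\chi(x-q)-\tilde q .
\]
Thus $u=\Delta_{01}$ and $v(x)=-\Delta_{21}(x)=\Delta_{12}(x-q)$. Directly from the definitions,
\begin{equation}\label{eq:uv}
u>-\tilde p,\qquad v>-\tilde q,\qquad u(x-q)+v(x+p)=u(x)+v(x).
\end{equation}

\begin{lemma}\label{lem:sign}
At each $x$, the numbers $u(x)$ and $v(x)$ are both positive, both zero or both negative. For every $L>0$, $\min(|u|,L)\asymp\min(|v|,L)$ uniformly on $\RR$.
\end{lemma}

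\begin{proof}
Apply \eqref{eq:conserve} to $\theta$ at $x$ and to $\tilde\theta$ at $\chi(x)$. The two right sides are equal, so
\[
\tilde A\{\chi(x)-\tilde q-v(x)\}-\tilde A\{\chi(x)-\tilde q\}
=\tilde B\{\chi(x)+\tilde p\}-\tilde B\{\chi(x)+\tilde p+u(x)\}.
\]
The left side has the sign of $v(x)$, and the right side has the sign of $u(x)$. Suppose that $|v(x)|\le L$. By \eqref{eq:compare}, the absolute value of the left side is at most $C\tilde\kappa\{\chi(x)\}|v(x)|$, and that of the right side is at least $C^{-1}\tilde\kappa\{\chi(x)\}\min\{|u(x)|,L\}$, with $C\ge1$ independent of $x$. Hence $\min(|u|,L)\le C^2\min(|v|,L)$, and this is trivial where $|v|>L$. The reverse bound follows in the same way.
\end{proof}

The next lemma is a form of the discrete entropy inequality for monotone difference schemes \citep{Crandall1980}; see also \citet{Jennings1974} on their travelling waves. Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

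\begin{lemma}\label{lem:entropy}
Let $\alpha$ and $\beta$ be continuous functions on $\RR$ with $\alpha\beta\ge0$ and $\alpha(x-q)+\beta(x+p)=\alpha(x)+\beta(x)$. Then
\[
K(x)=\tfrac12\{|\alpha(x-q)|+|\beta(x+p)|-|\alpha(x)|-|\beta(x)|\}\ge0,
\]
with equality if and only if $\alpha(x-q)\beta(x+p)\ge0$. Let $(\Lambda,\lambda)$ be either $\RR$ with Lebesgue measure, or a coset of $\delta\ZZ$ with counting measure, where $p,q\in\delta\ZZ$. Define
\[
J^\pm(x)=\int_{[x,x+p)}\beta^\pm\,d\lambda-\int_{[x-q,x)}\alpha^\pm\,d\lambda .
\]
Then $J^\pm(x')-J^\pm(x)=\int_{[x,x')}K\,d\lambda$ for all $x<x'$ in $\Lambda$.
\end{lemma}

\begin{proof}
Since $\alpha\beta\ge0$, we have $|\alpha(x)|+|\beta(x)|=|\alpha(x-q)+\beta(x+p)|$. The first claim is now the triangle inequality. By invariance of $\lambda$ under shifts by $p$ and $q$,
\[
J^\pm(x')-J^\pm(x)=\int_{[x,x')}\{\beta^\pm(z+p)-\beta^\pm(z)+\alpha^\pm(z-q)-\alpha^\pm(z)\}\,d\lambda(z).
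\]
The integrand equals $K(z)$, because $t^\pm=(|t|\pm t)/2$.
\end{proof}

\subsection*{Appendix B: The gaps are proportional}

The fourth group is needed only for the following lemma.

\begin{lemma}\label{lem:barrier}
If there are four distinct locations, then $u$ has arbitrarily large zeros.
\end{lemma}

\begin{proof}
Otherwise $u$ has a constant strict sign near $+\infty$. Exchanging $\theta$ and $\tilde\theta$ replaces $\chi$ by $\chi^{-1}$ and reverses this sign, because $\chi(x+p)>\chi(x)+\tilde p$ is equivalent to $\chi^{-1}\{\chi(x)+\tilde p\}<x+p$. We may therefore assume that $u$, and hence $v$, is negative for all large $x$. By translating $\tilde f$ and $\tilde\mu$ in opposite directions, we may also assume that the mode of $\tilde f$ is $0$. Then $\tilde\ell$ is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$.

Consider the closed half-line $H=\{x:X_1(x)\ge0\}$. Equation \eqref{eq:step} with $(i,j)=(2,1)$ reads
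\begin{equation}\label{eq:left}
\psi(x-q)-\psi(x)=\tilde\ell\{X_2(x)-v(x)\}-\tilde\ell\{X_2(x)\}.
\end{equation}
Also $X_1(x-q)=X_2(x)-v(x)$. Consequently,
\begin{equation}\label{eq:down}
X_2(x)\ge0\text{ and }v(x)<0\quad\Longrightarrow\quad x-q\in H\text{ and }\psi(x-q)<\psi(x).
\end{equation}
The premise holds for all $x$ beyond some $x_1\in H$. By iterating \eqref{eq:down}, every value of $\psi$ on $(x_1,\infty)$ strictly exceeds some value on the compact set $H\cap(-\infty,x_1]$. So $\psi$ attains its minimum over $H$, and the minimizers form a compact set. Let $x$ be the largest minimizer. Then
\begin{equation}\label{eq:largest}
\psi(x')>\psi(x)\quad\text{for all }x'>x .
\end{equation}

\emph{Case 1: $X_2(x)\ge0$.} If $u(x)<0$, then $v(x)<0$, and \eqref{eq:down} contradicts minimality. If $u(x)\ge0$, then $X_0(x)>0$ and \eqref{eq:step} with $(i,j)=(0,1)$ give $\psi(x+p)\le\psi(x)$, contrary to \eqref{eq:largest}.

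\emph{Case 2: $X_2(x)<0\le X_1(x)$.} Put $r=\mu_3-\mu_2$. If $\Delta_{23}(x)\le0$, then \eqref{eq:step} with $(i,j)=(2,3)$ gives $\psi(x+r)\le\psi(x)$, contrary to \eqref{eq:largest}. Suppose instead that $\Delta_{23}(x)>0$. Lemma~\ref{lem:sign}, applied to the triple $(1,2,3)$ at the point $x+r$, shows that $\Delta_{12}(x+r)>0$. Hence $\Delta_{13}(x)=\Delta_{23}(x)+\Delta_{12}(x+r)>0$. Now \eqref{eq:step} with $(i,j)=(1,3)$ gives $\psi(x+q+r)<\psi(x)$, again contrary to \eqref{eq:largest}.
\end{proof}

\begin{lemma}\label{lem:spread}
If $u$ has arbitrarily large zeros, then $p/q=\tilde p/\tilde q$.
\end{lemma}

\begin{proof}
By \eqref{eq:uv} and Lemma~\ref{lem:sign}, we may apply Lemma~\ref{lem:entropy} to $(\alpha,\beta)=(u,v)$ with Lebesgue measure. The lower bounds in \eqref{eq:uv} give $-q\tilde p\le J^-\le p\tilde q$. Therefore $\int_\RR K<\infty$. We claim that, for any sequence $x_k\to\infty$,
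\begin{equation}\label{eq:spread}
u(x_k)\to0\quad\Longrightarrow\quad u(x_k+p)\to0\text{ and }u(x_k-q)\to0 .
\end{equation}

Assume the premise. By Lemma~\ref{lem:sign}, $v(x_k)\to0$. With $I_k=[x_k-q,x_k+p]$, the length of $\chi(I_k)$ thus tends to $\tilde p+\tilde q$. Let $I_k^*$ be the interval of points $x$ such that $x$ is within distance $1$ of $I_k$ and $\chi(x)$ is within distance $1$ of $\chi(I_k)$. By \eqref{eq:compare} and \eqref{eq:chiprime},
\[
\chi'(x)\asymp\kappa(x_k)/\tilde\kappa\{\chi(x_k)\}\quad\text{uniformly in }k\text{ and }x\in I_k^* .
\]
The average of $\chi'$ over $I_k$ is bounded, so $\chi'\le C$ on $I_k^*$ for some $C\ge1$ independent of $k$. It follows that $I_k^*$ contains the $1/C$-neighborhood of $I_k$.

Now $K(x)$ is a Lipschitz function of $\chi(x-q)$, $\chi(x)$, $\chi(x+p-q)$ and $\chi(x+p)$. So $K$ is Lipschitz on $[x_k-1/C,x_k+1/C]$, uniformly in $k$. Since $K$ is nonnegative and integrable, $K(x_k)\to0$. Hence
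\[
|u(x_k-q)|+|v(x_k+p)|=|u(x_k)|+|v(x_k)|+2K(x_k)\to0 .
\]
Lemma~\ref{lem:sign} then gives $u(x_k+p)\to0$, which proves \eqref{eq:spread}.

Take zeros $x_k\to\infty$ of $u$. By induction, $u$ and $v$ tend to zero along $x_k+ip-jq$ for all fixed integers $i,j\ge0$. Summing the increments of $\chi$ gives
\[
\chi(x_k+ip-jq)-\chi(x_k)\to i\tilde p-j\tilde q .
\]
If $p/q\ne\tilde p/\tilde q$, choose $j/i$ strictly between these ratios. Then $ip-jq$ and $i\tilde p-j\tilde q$ have strictly opposite signs. This is impossible because $\chi$ is increasing.
\end{proof}

\begin{lemma}\label{lem:tail}
If $f$ satisfies \eqref{eq:tail}, then $p/q=\tilde p/\tilde q$.
\end{lemma}

\begin{proof}
Suppose first that $\ell'$ is bounded on a half-line. At that end it has a finite limit $\sigma$, and $\sigma\ne0$ because $\ell'$ is strictly decreasing and vanishes at the mode. At the same end, $\tilde\ell'$ has a limit $\tilde\sigma\in[-\infty,\infty]$. Taking limits in $A=\tilde A\circ\chi$ and $B=\tilde B\circ\chi$ gives $p\sigma=\tilde p\tilde\sigma$ and $q\sigma=\tilde q\tilde\sigma$, which proves the claim.

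Otherwise $\kappa$ is bounded and $\ell'(x)\to\mp\infty$ as $x\to\pm\infty$. Then $A/p-B/q$ is bounded while $B\to\mp\infty$, so $A/B\to p/q$ at both ends. Strict concavity of $\tilde\ell$ gives $\tilde A/\tilde p<\tilde B/\tilde q$, and hence $\tilde qA<\tilde pB$. Divide by $B$. The limit at $-\infty$ gives $p/q\le\tilde p/\tilde q$, and the limit at $+\infty$ gives the reverse inequality.
\end{proof}

\subsection*{Appendix C: The scales agree up to a periodic term}

\begin{lemma}\label{lem:periodic}
If $\tilde\mu_i=\mu_i$ for $i=0,1,2$, then $b(x)=\chi(x)-x$ has periods $p$ and $q$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{ip-jq:i,j\ge0\text{ integers}\}$. If $p/q$ is irrational, then $\Sigma$ is dense in $\RR$, and we take $\Lambda=\RR$. Otherwise $\Sigma=p\ZZ+q\ZZ=\delta\ZZ$ for some $\delta>0$, and we take $\Lambda$ to be any coset of $\delta\ZZ$. It suffices to show that $b$ is constant on $\Lambda$. Since $\chi$ is increasing,
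\begin{equation}\label{eq:oneside}
b(x')\ge b(x)-(x'-x)\quad\text{for }x'\ge x .
\end{equation}
Say that $b$ \emph{oscillates about $t$ at $+\infty$} if, for all large $x\in\Lambda$, the set $\Lambda\cap[x-q,x+p]$ contains a point where $b>t$ and a point where $b<t$. Define oscillation at $-\infty$ likewise.

\emph{Step 1. If $b$ oscillates about $t$ at one end, then $b\to t$ along $\Lambda$ at that end.} We use a classical argument for bounded harmonic functions of a random walk; compare \citet[Section XI.2]{Feller1971}. By \eqref{eq:oneside}, $b$ is bounded near the end in question. So are $u(x)=b(x+p)-b(x)$ and $v(x)=b(x)-b(x-q)$. By Lemma~\ref{lem:sign}, near that end,
\begin{equation}\label{eq:harmonic}
b(x)=w(x)b(x+p)+\{1-w(x)\}b(x-q),
\end{equation}
where $w$ is bounded away from $0$ and $1$. Here $w=v/(u+v)$, or $w=1/2$ where $u=v=0$.

Let $M$ be the limit superior of $b$ along $\Lambda$ at that end, and choose $x_k\in\Lambda$ tending to the end with $b(x_k)\to M$. Equation \eqref{eq:harmonic} forces $b(x_k+p)\to M$ and $b(x_k-q)\to M$. By induction, $b(x_k+z)\to M$ for every $z\in\Sigma$. It follows that
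\[
\liminf_{k\to\infty}\ \inf\{b(x):x\in\Lambda\cap[x_k-q,x_k+p]\}\ge M .
\]
In the discrete case this is immediate. When $\Lambda=\RR$, fix $\eta>0$, cover $[-q,p]$ by finitely many intervals $[z,z+\eta]$ with $z\in\Sigma$, apply \eqref{eq:oneside} on each, and let $\eta\to0$. Every infimum in the display is eventually below $t$, so $M\le t$. The same argument, with intervals $[z-\eta,z]$, shows that the limit inferior is at least $t$.

\emph{Step 2.} Suppose that $b$ is not constant on $\Lambda$. Choose $t$ strictly between two of its values on $\Lambda$, and different from its limits along $\Lambda$ at $\pm\infty$ if these exist. By Step 1, $b$ oscillates about $t$ at neither end. Put
\[
\alpha(x)=\tilde A(x+t)-\tilde A\{\chi(x)\},\qquad \beta(x)=\tilde B(x+t)-\tilde B\{\chi(x)\}.
\]
Both have the sign of $b(x)-t$. Let $\Phi(x)=\tilde\ell(x+t-\mu_1)-\ell(x-\mu_1)$. Since $\tilde A\circ\chi=A$ and $\tilde B\circ\chi=B$,
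\[
\alpha(x)=\Phi(x+p)-\Phi(x),\qquad \beta(x)=\Phi(x)-\Phi(x-q).
\]
Thus Lemma~\ref{lem:entropy} applies. Moreover, for $x\in\Lambda$,
\[
J^+(x)-J^-(x)=\Big(\int_{[x,x+p)}+\int_{[x-q,x)}-\int_{[x-q,x+p-q)}-\int_{[x+p-q,x+p)}\Big)\Phi\,d\lambda=0 .
\]
Let $J=J^+=J^-$, a nondecreasing function on $\Lambda$.

If $J$ is positive somewhere, then $\beta^+$ and $\beta^-$ both have positive integrals over $[x,x+p)$ for all large $x\in\Lambda$. So $b$ oscillates about $t$ at $+\infty$, which we have excluded. If $J$ is negative somewhere, the same reasoning with $\alpha^\pm$ gives oscillation at $-\infty$. Hence $J=0$, and by continuity $K=0$ on $\Lambda$.

Now let $x\in\Lambda$ satisfy $b(x)\ge t$. The numbers $\alpha(x-q)$ and $\beta(x+p)$ have a nonnegative sum, and they have a nonnegative product because $K(x)=0$. So both are nonnegative; that is, $b(x-q)\ge t$ and $b(x+p)\ge t$. The nonempty closed set $\{x\in\Lambda:b(x)\ge t\}$ is therefore invariant under adding elements of $\Sigma$, and it equals $\Lambda$. This contradicts the choice of $t$.
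\end{proof}

\subsection*{Appendix D: Proofs of Theorems~\ref{thm:four} and~\ref{thm:three}}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Lemmas~\ref{lem:barrier} and~\ref{lem:spread} give $p/q=\tilde p/\tilde q$. At a zero $x$ of $u$, we have $\Delta_{12}(x-q)=v(x)=0$. The function $\Delta_{12}$ plays the role of $u$ for the triple $(1,2,3)$, so Lemma~\ref{lem:spread} applies to that triple as well. All gaps of $\tilde\mu$ are therefore the same positive multiple of those of $\mu$. This proves the statement about $\mu$. With more than four distinct locations, as may occur for a general shadow variable, apply this argument to every four consecutive ones.

Rescale $\tilde h$, $\tilde\mu$ and the error by a common positive factor, and shift $\tilde h$ and $\tilde\mu$ by a common constant, so that $\tilde\mu=\mu$. This changes no $\tilde P_s$ and preserves membership of $\cF$ and $\cF_0$. By Lemma~\ref{lem:periodic} for each consecutive triple, $b(x)=\chi(x)-x$ is invariant under the additive group $\Gamma$ generated by the differences $\mu_j-\mu_i$. Hence every $\Delta_{ij}$ vanishes, and by \eqref{eq:step}, $\psi$ is also invariant under $\Gamma$.

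Put $\tau=\mu_{1c}-\mu_{0c}\in\Gamma$. Then $\chi(x+\tau)=\chi(x)+\tau$, and so
\[
\tilde T(y)=h^{-1}\big(\chi^{-1}[\chi\{h(y)\}+\tau]\big)=h^{-1}\{h(y)+\tau\}=T(y).
\]
This completes (a).

If the locations do not lie on a lattice, then $\Gamma$ is dense, and the continuous functions $b$ and $\psi$ are constant. Write $b=b_0$. Then $\tilde h=h+b_0$, and by \eqref{eq:psi}, $\tilde f(\cdot+b_0)$ is a constant multiple of $f$. Both are densities, so they are equal. Thus $\tilde P_s=P_s$ for all $s$. This determines $\CACE$ and $\rho=dG_s/dP_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For (a), repeat the preceding proof with Lemma~\ref{lem:tail} in place of Lemmas~\ref{lem:barrier} and~\ref{lem:spread}.

For (b), let $f,\tilde f\in\cF_0$. By the proof of (a), we may assume that $\tilde\mu=\mu$ and that $b$ and $\psi$ have period $p$. It suffices to show that both are constant. By \eqref{eq:tail}, there is a sequence $x_k$ tending to $+\infty$ or to $-\infty$ along which $\kappa$ is bounded; indeed, $\kappa$ is integrable on any half-line on which $\ell'$ is bounded. Let $\gamma$ and $\tilde\gamma$ be the limits of $\kappa'/\kappa$ and $\tilde\kappa'/\tilde\kappa$ at that end. There,
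\[
\frac{A''(x)}{A'(x)}=\frac{\int_{x-\mu_1}^{x-\mu_0}\kappa'}{\int_{x-\mu_1}^{x-\mu_0}\kappa}\to\gamma,
\]
and similarly $\tilde A''/\tilde A'\to\tilde\gamma$. The logarithmic derivative of \eqref{eq:chiprime} is
\[
\frac{\chi''(x)}{\chi'(x)}=\frac{A''(x)}{A'(x)}-\frac{\tilde A''\{\chi(x)\}}{\tilde A'\{\chi(x)\}}\,\chi'(x).
\]
Shift $x$ toward that end by multiples of $p$. Since $\chi'$ is periodic, we obtain $\chi''=\chi'(\gamma-\tilde\gamma\chi')$ on $\RR$. This is a smooth scalar autonomous differential equation for $\chi'$, and its periodic solutions are constant. Hence $\chi'=1$, $b$ is a constant $b_0$, and $\tilde\gamma=\gamma$.

The function $m(x)=\psi''(x+\mu_0)=\kappa(x)-\tilde\kappa(x+b_0)$ is periodic with mean zero. By \eqref{eq:class}, $\kappa$ is uniformly bounded on the intervals $[x_k,x_k+p]$, and therefore so is $\tilde\kappa(\cdot+b_0)=\kappa-m$. On these intervals,
\[
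m'(x)-\gamma m(x)=\kappa(x)\Big\{\frac{\kappa'(x)}{\kappa(x)}-\gamma\Big\}
-\tilde\kappa(x+b_0)\Big\{\frac{\tilde\kappa'(x+b_0)}{\tilde\kappa(x+b_0)}-\gamma\Big\}\to0
\]
uniformly. By periodicity, $m'=\gamma m$ on $\RR$. Since $m$ has mean zero, $m=0$. Thus $\psi$ is affine and periodic, hence constant.
\end{proof}

\subsection*{Appendix E: Counterexamples for identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each case we construct $\theta$ and $\tilde\theta$ with the same ratios \eqref{eq:ratio}, and with transformations that have continuous positive derivatives. Then $W=d\tilde P_s/dP_s$ is positive and does not depend on $s$. Taking $\rho=W/(1+W)$ and $\tilde\rho=1/(1+W)$ gives $G_s=\tilde G_s$. With common $\xi$ and $\omega_u$, the observed laws agree by \eqref{eq:obs}.

(a) Let $\omega_c=1$ and $h(y)=y$. Let $f$ be the normal density with mean zero and variance $\tau>0$, and take $\mu_{1c}=-\mu_{0c}=\tau/2$. The ratio $dP_{1c}/dP_{0c}$ is $e^y$ for every $\tau$, whereas $\CACE=\tau$.

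(b) Let $\omega_a=0$, and label the groups $0c$, $1c$ and $n$ as $0$, $1$ and $2$. Let $\eta>0$ be small and irrational, and put $\tilde p=1+\eta$. Take
\[
\tilde h(y)=y,\qquad \tilde f(y)\propto\exp(-e^y-e^{-y}),\qquad \tilde\mu=(-\tilde p,0,1).
\]
Then $\tilde f\in\cF$, the locations do not lie on a lattice, $\tilde T(y)=y+1+\eta$, and $\CACE(\tilde\theta)=1+\eta$. Also
\begin{align*}
\tilde A(y)&=-(e^{\tilde p}-1)e^y+(1-e^{-\tilde p})e^{-y}=-4\sinh(\tilde p/2)\sinh(y+\tilde p/2),\\
\tilde B(y)&=-4\sinh(1/2)\sinh(y-1/2).
\end{align*}
We construct $\theta$ with equally spaced locations. Put $S=\tilde B^{-1}\circ\tilde A$. With $z=y+\tilde p/2$ and $\sigma=\sinh(\tilde p/2)/\sinh(1/2)>1$,
\[
S(y)=\tfrac12+\operatorname{arsinh}(\sigma\sinh z),\qquad S'(y)^2=1+\frac{\sigma^2-1}{1+\sigma^2\sinh^2z}.
\]
Since $\sigma=1+O(\eta)$, we have, uniformly in $y$,
\begin{equation}\label{eq:S}
\begin{gathered}
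S(y)-y=1+\eta/2+(\log\sigma)\tanh z+O(\eta^2),\\
|\log S'(y)|+|(\log S')'(y)|\le C\eta e^{-2|y|}.
\end{gathered}
\end{equation}

On $[0,1]$, let $\chi$ be the polynomial of degree at most five for which $(\chi,\chi',\chi'')$ equals $(0,1,0)$ at $0$ and $\{S(0),S'(0),S''(0)\}$ at $1$. It is within $O(\eta)$ of the identity in $C^2[0,1]$. Extend it in both directions by $\chi(x+1)=S\{\chi(x)\}$. This gives an increasing $C^2$ bijection of $\RR$ with
\[
\log\chi'(x+1)-\log\chi'(x)=\log S'\{\chi(x)\}.
\]
The points $\chi(x+j)$, $j\in\ZZ$, are at least $1/2$ apart. Summing this identity, and then its derivative, and using \eqref{eq:S}, we find that $\chi'=1+O(\eta)$ and $\chi''=O(\eta)$ uniformly on $\RR$. Define
\[
\ell(x)=\text{const}-(e^{\tilde p}-1)\sum_{j\ge1}e^{\chi(x-j)}-(1-e^{-\tilde p})\sum_{j\ge0}e^{-\chi(x+j)}.
\]
The series and their first two derivatives converge locally uniformly, and we choose the constant so that $f=e^\ell$ integrates to one. For small $\eta$, $(e^{\pm\chi})''=e^{\pm\chi}(\chi'^2\pm\chi'')\asymp e^{\pm\chi}$. So $\kappa\asymp e^{\chi}+e^{-\chi}$, and $f\in\cF$. Take $h=\chi^{-1}$ and $\mu=(-1,0,1)$. The sums telescope to give
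\[
A(x)=\ell(x+1)-\ell(x)=\tilde A\{\chi(x)\},\qquad
B(x)=A(x-1)=\tilde B[S\{\chi(x-1)\}]=\tilde B\{\chi(x)\}.
\]
Thus $\theta$ and $\tilde\theta$ have the same likelihood ratios.

Under $\theta$ we have $T=S$, which is not a translation, so $T\ne\tilde T$. Moreover, $\CACE(\theta)=\int\{S(y)-y\}\,dP_{0c}(y)$. As $\eta\to0$, $\chi$ tends to the identity locally uniformly, and $f\to\tilde f$ in $L^1$ by dominated convergence. Hence $z$ converges in law under $P_{0c}$ to $\varepsilon-1/2$, where $\varepsilon$ has the symmetric density $\tilde f$. Since $E\tanh(\varepsilon-1/2)<0$, equation \eqref{eq:S} gives $\CACE(\theta)\le1+\eta/2+O(\eta^2)<\CACE(\tilde\theta)$ for small $\eta$.

(c) Let $\cY=(0,\infty)$ and $h(y)=\tilde h(y)=2\log y$, and let both specifications have the locations $0,1,2,3$. Let $f$ be standard normal and $\tilde f(x)\propto f(x)\exp(\eta\cos2\pi x)$. For $|\eta|<1/(4\pi^2)$ we have $\tilde f\in\cF$, and the periodic factor cancels from \eqref{eq:ratio}. In either specification, $\CACE=(e^{\mu_{1c}/2}-e^{\mu_{0c}/2})E(e^{\varepsilon/2})$. The derivative of $E_{\tilde f}(e^{\varepsilon/2})$ at $\eta=0$ is
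\[
\operatorname{cov}_f(e^{\varepsilon/2},\cos2\pi\varepsilon)=-2e^{1/8-2\pi^2}\ne0 .
\]
So the two values of $\CACE$ differ for small $\eta\ne0$.
\end{proof}

\subsection*{Appendix F: Proof of Theorem~\ref{thm:consistent}}

We use Wald's consistency theorem in the following form \citep[Theorem 5.14]{vdV1998}. Let $M_N(\theta)$ be the sample mean of a function that is continuous in $\theta$ on a compact metric space and bounded above by a constant. Let $\Theta_0$ be the set of maximizers of its expectation. If $M_N(\hat\theta)\ge M_N(\theta_0)-o_P(1)$ for some $\theta_0\in\Theta_0$, then the distance from $\hat\theta$ to $\Theta_0$ tends to zero in probability.

Let $M_N$ be the criterion \eqref{eq:lik} with the true $\xi$ and $\omega_u$, and let $\theta_0$ be the true parameter. The summands are nonpositive and continuous in $\theta$. Each $g_{zd}$ is a linear combination of the $f_s$ with nonnegative coefficients. Positive coefficients are estimated consistently, and zero coefficients are estimated as zero. Inserting the first-step estimates therefore multiplies each $g_{zd}(y)$ by $1+o_P(1)$, uniformly in $\theta$ and $y$. Hence $M_N(\hat\theta)\ge M_N(\theta_0)-o_P(1)$.

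The expected criterion at $\theta_0$ is at least $-\log4$. By the information inequality, $\theta_0\in\Theta_0$, and every $\theta\in\Theta_0$ gives the true conditional law of $(Z,D)$ given $Y=y$ and $R=1$ for almost every respondent value $y$. By continuity, it does so for every $y\in\cY$. The linear map \eqref{eq:g} from $(f_s)$ to $(g_{zd})$ is injective, so this conditional law determines $(f_s)$ up to a common factor. Thus $\theta$ and $\theta_0$ have the same likelihood ratios and satisfy \eqref{eq:psi}. Under (i) or (ii), Appendix D shows that $\CACE(\theta)=\CACE(\theta_0)$. So $\CACE$ is constant on $\Theta_0$. It is uniformly continuous on $\Theta$, and the result follows. \qed

\begin{thebibliography}{99}

\bibitem[Angrist et~al.(1996)]{Angrist1996}
J.~D. Angrist, G.~W. Imbens, and D.~B. Rubin. Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association}, 91:444--455, 1996.

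\bibitem[Beppu and Morikawa(2023)]{Beppu2023}
K.~Beppu and K.~Morikawa. Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270, 2023.

\bibitem[Chen et~al.(2009)]{Chen2009}
H.~Chen, Z.~Geng, and X.~H. Zhou. Identifiability and estimation of causal effects in randomized trials with noncompliance and completely nonignorable missing data. \emph{Biometrics}, 65:675--682, 2009.

\bibitem[Chen et~al.(2014)]{Chen2014}
H.~Chen, P.~Ding, Z.~Geng, and X.~H. Zhou. Semiparametric inference of the complier average causal effect with nonignorable missing outcomes. arXiv:1409.0895, 2014.

\bibitem[Chen, Lin, Yao and Zhou(2014)]{ChenLin2014}
K.~Chen, Y.~Lin, Y.~Yao, and C.~Zhou. Regression analysis with response-biased sampling. arXiv:1412.6608, 2014.

\bibitem[Crandall and Majda(1980)]{Crandall1980}
M.~G. Crandall and A.~Majda. Monotone difference approximations for scalar conservation laws. \emph{Mathematics of Computation}, 34:1--21, 1980.

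\bibitem[D'Haultf{\oe}uille(2010)]{DH2010}
X.~D'Haultf{\oe}uille. A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics}, 154:1--15, 2010.

\bibitem[Doksum(1974)]{Doksum1974}
K.~Doksum. Empirical probability plots and statistical inference for nonlinear models in the two-sample case. \emph{The Annals of Statistics}, 2:267--277, 1974.

\bibitem[Feller(1971)]{Feller1971}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II, second edition. Wiley, 1971.

\bibitem[Frangakis and Rubin(1999)]{Frangakis1999}
C.~E. Frangakis and D.~B. Rubin. Addressing complications of intention-to-treat analysis in the combined presence of all-or-none treatment-noncompliance and subsequent missing outcomes. \emph{Biometrika}, 86:365--379, 1999.

\bibitem[Imai(2009)]{Imai2009}
K.~Imai. Statistical analysis of randomized experiments with non-ignorable missing binary outcomes: an application to a voting experiment. \emph{Journal of the Royal Statistical Society, Series C}, 58:83--104, 2009.

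\bibitem[Jennings(1974)]{Jennings1974}
G.~Jennings. Discrete shocks. \emph{Communications on Pure and Applied Mathematics}, 27:25--37, 1974.

\bibitem[Li et~al.(2023)]{Li2023}
W.~Li, W.~Miao, and E.~Tchetgen~Tchetgen. Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society, Series B}, 85:913--935, 2023.

\bibitem[Miao et~al.(2024)]{Miao2024}
W.~Miao, L.~Liu, Y.~Li, E.~Tchetgen~Tchetgen, and Z.~Geng. Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS Journal of Data Science}, 1, 2024. arXiv:1509.02556.

\bibitem[Qiu et~al.(2026)]{Qiu2026}
Y.~Qiu, F.~Kova\v{c}evi\'c, S.~Huang, P.~Spirtes, and F.~Locatello. Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430, 2026.

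\bibitem[Tang et~al.(2003)]{Tang2003}
G.~Tang, R.~J.~A. Little, and T.~E. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika}, 90:747--764, 2003.

\bibitem[van~der Vaart(1998)]{vdV1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wang et~al.(2014)]{Wang2014}
S.~Wang, J.~Shao, and J.~K. Kim. An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica}, 24:1097--1116, 2014.

\bibitem[Zhang et~al.(2016)]{Zhang2016}
K.~Zhang, J.~Zhang, B.~Huang, B.~Sch\"olkopf, and C.~Glymour. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. In \emph{Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence}, 2016.

\bibitem[Zhao and Ma(2022)]{Zhao2022}
J.~Zhao and Y.~Ma. A versatile estimation procedure without estimating the nonignorable missingness mechanism. \emph{Journal of the American Statistical Association}, 117:1916--1930, 2022.

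\bibitem[Zhao and Shao(2015)]{Zhao2015}
J.~Zhao and J.~Shao. Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. \emph{Journal of the American Statistical Association}, 110:1577--1590, 2015.

\bibitem[Zuo et~al.(2024)]{Zuo2024}
S.~Zuo, P.~Ding, and F.~Yang. Identifiability of the instrumental variable model with the treatment and outcome missing not at random. arXiv preprint, 2024.

\bibitem[Zuo and Yang(2026)]{Zuo2026}
S.~Zuo and F.~Yang. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.

\end{thebibliography}

\end{document}
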